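\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\bar{F}}
\newcommand{\g}{\bar{g}}
\newcommand{\one}{\mathbf{1}}

\title{An Elementary Proof of the Optimality of Front-Loaded Training
under Concept Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of spending a limited training budget on a machine
learning (ML) model whose data distribution changes abruptly at random times.
Beytur, Vikalo, Chan and de Veciana showed that front-loading, i.e., training
at full capacity after each change and then stopping, is optimal at every
budget exactly when the time between changes has Decreasing Mean Residual Life
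(DMRL). Their proof rests on the infinite-horizon maximum principle and Arrow's
sufficiency theorem. We give a short proof that uses no control theory.
Sufficiency follows from one supporting line of the loss curve and one exchange
of integrals. Necessity follows by postponing one short block of training. The
argument requires neither a differentiable loss nor a density for the concept
duration, and the converse holds for each strictly decreasing convex loss
separately.
\end{abstract}

\noindent\textbf{Keywords:} Concept Drift, Resource Allocation, Mean Residual
Life, Front-Loading, Steffensen's Inequality

\section{Introduction}

A trained ML model stays accurate only as long as the data it sees resemble the
data it was trained on. Under \emph{sudden concept drift}, time is divided into
periods of random length, called concepts, and training has to resume whenever
a new one begins. A provider that pays for compute by use must then decide when
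to train within each concept. Early training lowers the loss for longer, but
part of its cost is spent on concepts that are about to end. Late training is
paid for only if the concept survives.

We consider the formulation of this trade-off due to Beytur, Vikalo, Chan and
de Veciana~\cite{beytur}. Their main theorem states that training as early as
possible is optimal at every budget if and only if the expected remaining
duration of a concept does not increase with its age. There is a simple reason
to expect this: a unit of training is paid for once, and it lowers the loss for
the rest of the concept. We turn that observation into a complete proof.

\subsection{Related Works}

The cost of adapting to drift has been studied from several directions. For
example, \cite{zliobaite} assessed model updates by their return on investment,
\cite{rccda} derived a budget-constrained update rule from a Lyapunov
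drift-plus-penalty analysis, and \cite{dasari} compared retraining policies
empirically under budget and latency limits. Our concern is the link between
optimal training and the aging of concept durations, which was identified
in~\cite{beytur}.

The closest work is \cite{beytur} itself, to which both the model and the
theorem are due, and whose proof is the only earlier one known to
us.\footnote{See also \cite{beytur-other,thesis}. All comparisons in this paper
are with the December 2025 arXiv text of \cite{beytur}.} That proof first
establishes convexity of the problem. It then invokes Pontryagin's Maximum
Principle with a transversality condition at infinity, together with Arrow's
sufficiency theorem~\cite{sethi}. Finally, it computes the costate and
determines the sign of a switching function on each side of the switch. On one
side, this involves differentiating the switching function and using a
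differential identity between the hazard rate and the mean residual life. In
contrast, we compare the losses of two policies directly. The two arguments are
nevertheless related: the constant $a\,m(t^*)$ in~\eqref{eq:chain} below is the
Lagrange multiplier found in~\cite{beytur}, and our converse is an elementary
counterpart of their formula for the switching function after the switch.

The ideas we use are classical. Bounding a convex cost by its tangents
underlies Mangasarian's sufficiency theorem~\cite{mangasarian}. Comparing a
monotone weight with its value at a threshold is the standard proof of
Steffensen's inequality~\cite{steffensen,apery} and of the bathtub
principle~\cite[Theorem~1.14]{liebloss}. Altering a control on a short interval
is a needle variation~\cite{pontryagin}. These references are for attribution
only, since every step is proved below. The simplification comes from noticing
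that a \emph{single} slope of the loss curve serves at all times, which makes
the costate unnecessary.

\subsection{Contributions}

This paper offers the following.
\begin{enumerate}
\item We prove that DMRL implies the optimality of front-loading by one chain
of inequalities. It applies to every convex non-increasing loss and to every
DMRL duration with finite positive mean.
\item We prove the converse by comparing two explicit policies of equal cost.
Optimality at all budgets for just one strictly decreasing convex loss already
forces the DMRL property.
\item We read off uniqueness from the same chain under either of two strictness
conditions, and show by example that some such condition is needed.
\end{enumerate}

Section~\ref{sec:model} recalls the optimization problem,
Section~\ref{sec:training} states and discusses the results, and
Section~\ref{sec:conclusion} concludes. The whole proof of the main theorem is
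in Appendix~\ref{proof:main}.

\section{A Framework for Budgeted Training under Sudden Concept Drift}
\label{sec:model}

We work in the setting of~\cite{beytur}. Concept durations are independent
copies of a random variable $Y\ge 0$ with survival function
$\F(t)=\mathbb{P}(Y>t)$. The standing assumptions are these.
\begin{itemize}
\item The mean duration satisfies $0<\E[Y]<\infty$.
\item A (static) policy is a measurable function $e:[0,\infty)\to[0,M]$, where
$M>0$ is the capacity. It gives the training rate at age $t$ of the current
concept, and the training accumulated by that age is $x(t)=\int_0^t e(u)\,du$.
\item The expected loss at age $t$ is $\g(x(t))$, where
$\g:[0,\infty)\to[0,\infty)$ is convex and non-increasing.
\item A unit of training costs $\sigma_e>0$, and the long-run spending per unit
time may not exceed $B>0$.
\end{itemize}
The time-average loss and spending equal their expectations over one concept
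divided by $\E[Y]$. This leads to the problem posed in~\cite{beytur}:
\begin{equation}
\label{opt:problem}
\begin{aligned}
\min_{e(\cdot)}\quad & J(e)=\int_0^\infty \g(x(t))\,\F(t)\,dt\\
\text{s.t.}\quad & C(e)=\int_0^\infty e(t)\,\F(t)\,dt\le B_1,
\qquad B_1=\frac{B\,\E[Y]}{\sigma_e}.
\end{aligned}
\end{equation}
Both integrals are finite, since $\g\le\g(0)$, $e\le M$ and
$\int_0^\infty\F=\E[Y]$.

We write $\omega=\sup\{t:\F(t)>0\}\in(0,\infty]$. The function $\F$ is
right-continuous, and it is positive exactly on $[0,\omega)$. We denote the
right derivative of $\g$ by $\g'_+$. By convexity, $\g'_+(u)$ is finite for
$u>0$ and is at most $\g(u+1)-\g(u)$, so it is negative when $\g$ is strictly
decreasing.

\section{Optimality of Front-Loaded Training under Concept Drift}
\label{sec:training}

This section defines the candidate policy and the relevant aging property, and
then states the equivalence between them.

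\medskip
\noindent{\bf Front-loading policy.}
On $[0,\omega)$, the map $t\mapsto\int_0^t\F$ increases continuously and
strictly from $0$ to $\E[Y]$, and afterwards it is constant. Hence, for
$B<M\sigma_e$, the equation
\begin{equation}
\label{eq:switch}
\int_0^{t^*}\F(t)\,dt=\frac{B\,\E[Y]}{M\sigma_e}
\end{equation}
has exactly one solution $t^*$, which lies in $(0,\omega)$. For
$B\ge M\sigma_e$ we set $t^*=\infty$. The \emph{front-loading policy} and its
accumulated training are
\[
e^*=M\one_{[0,t^*)},\qquad x^*(t)=M\min\{t,t^*\}.
\]
This policy is feasible, and $C(e^*)=B_1$ whenever $t^*<\infty$.

\begin{definition}[Mean Residual Life]
Let $R(t)=\int_t^\infty\F(u)\,du$. The \emph{mean residual life} of $Y$ is
\[
m(t)=\E[Y-t\mid Y>t]=\frac{R(t)}{\F(t)},\qquad 0\le t<\omega.
\]
We set $m(t)=0$ for $t\ge\omega$, so that $R=m\F$ everywhere. The duration $Y$
is \emph{DMRL} if $m$ is non-increasing on $[0,\omega)$, or equivalently on
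$[0,\infty)$.
\end{definition}

\begin{theorem}[Front-Loading Characterizes DMRL, after \cite{beytur}]
\label{theorem:main}
Fix $M,\sigma_e>0$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] The concept duration $Y$ is DMRL.
\item[(b)] For every convex non-increasing loss $\g$ and every budget $B>0$,
the front-loading policy is optimal for Problem~\eqref{opt:problem}.
\item[(c)] There is a convex strictly decreasing loss $\g$ such that, for every
budget $B>0$, the front-loading policy is optimal for
Problem~\eqref{opt:problem}.
\end{enumerate}
\end{theorem}

The proof that (a) implies (b) uses the slope of $\g$ at the final training
level $Mt^*$ to reduce to a linear loss. For a linear loss, spending at age $t$
earns a return proportional to $m(t)$, so the earliest ages are the best. The
proof that (c) implies (a) measures the same return by inserting a short block
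of training at age $t$. Appendix~\ref{proof:main} gives both arguments in full.

The equivalence of (a) and (b) is the front-loading theorem of~\cite{beytur},
whose converse likewise ranges over all budgets. Statement (c) shows that the
theorem also holds in its stronger reading, in which the loss is fixed in
advance. We next ask whether any other policy can be optimal. Ages $t\ge\omega$
play no role in Problem~\eqref{opt:problem}, so only $[0,\omega)$ matters.

\begin{corollary}[Uniqueness of the Optimal Policy]
\label{corollary:unique}
Let $Y$ be DMRL and let $\g$ be convex and strictly decreasing. If $\g$ is
strictly convex, or if $m$ is strictly decreasing on $[0,\omega)$, then every
optimal policy equals $e^*$ almost everywhere on $[0,\omega)$.
\end{corollary}

The corollary is the equality case of the sufficiency argument, as shown in
Appendix~\ref{proof:unique}. The sign analysis in~\cite{beytur} uses both
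strictness conditions, whereas either one suffices here. If both are dropped,
$e^*$ remains optimal but other policies may tie with it.

Appendix~\ref{app:examples} gives an example of such a tie. It also explains
why we do not reprove the companion statement of~\cite{beytur}, that optimal
policies begin by idling under Increasing Mean Residual Life (IMRL). That
statement fails without further assumptions. Theorem~\ref{theorem:main} does
not depend on it.

\section{Conclusion}
\label{sec:conclusion}

We have given a direct proof that front-loaded training is optimal at all
budgets exactly for DMRL concept durations. Both directions express the same
fact: one further unit of budget, spent after all other training, earns the
rate of decrease of the loss curve times the mean residual life at the moment
it is spent. Working with this quantity removes the control-theoretic
machinery, and with it the smoothness assumptions on the loss and on the
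duration distribution.

\appendix
\section{Technical Appendices}

Integrals without limits are taken over $[0,\infty)$ with respect to $t$.

\subsection{Proof of Theorem~\ref{theorem:main}}
\label{proof:main}

\begin{proof}
\textbf{(a)$\Rightarrow$(b).}
Let $e$ be feasible. If $t^*=\infty$, then $x\le x^*$, so $J(e)\ge J(e^*)$.
Otherwise, put $a=-\g'_+(Mt^*)\ge 0$. For every $t$,
\begin{equation}
\label{eq:line}
\g(x(t))-\g(x^*(t))\ \ge\ a\,\bigl(x^*(t)-x(t)\bigr).
\end{equation}
For $t\ge t^*$, this is the supporting line of $\g$ at $x^*(t)=Mt^*$. For
$t<t^*$, it holds because $x(t)\le x^*(t)\le Mt^*$ and every chord of $\g$
within $[0,Mt^*]$ has slope at most $-a$.

By Tonelli's theorem, $\int x\F=\int eR=\int e\,m\F\le m(0)B_1<\infty$, and
likewise for $e^*$. Moreover, $(e^*-e)(m-m(t^*))\ge0$, since both factors are
nonnegative before $t^*$ and nonpositive from $t^*$ on. Therefore
\begin{equation}
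\label{eq:chain}
J(e)-J(e^*)\ \ge\ a\int(x^*-x)\,\F
\ =\ a\int(e^*-e)\,m\F
\ \ge\ a\,m(t^*)\int(e^*-e)\,\F\ \ge\ 0,
\end{equation}
where the last integral is the unused budget $B_1-C(e)$.

\medskip
\noindent\textbf{(b)$\Rightarrow$(c).} Take $\g(u)=\exp(-u)$.

\medskip
\noindent\textbf{(c)$\Rightarrow$(a).}
Fix $s\in(0,\omega)$, and put $e_0=M\one_{[0,s)}$ and $b=-\g'_+(Ms)>0$. For
$t\in[s,\omega)$ and $0<c<MR(t)$, add to $e_0$ a block of cost $c$ starting at
age $t$:
\[
e_{t,c}=e_0+M\one_{[t,t+h)},\qquad\text{where $h$ solves}\quad
M\int_t^{t+h}\F=c.
\]
The block leaves the loss unchanged before age $t$. It lowers the loss by at
most $D=\g(Ms)-\g(Ms+Mh)$ on $[t,t+h)$, and by exactly $D$ afterwards. Thus
\[
D\,R(t+h)\ \le\ J(e_0)-J(e_{t,c})\ \le\ D\,R(t).
\]
As $c\downarrow0$, we have $h\downarrow0$ and $D/(Mh)\to b$, while
$c/(Mh)\to\F(t)>0$ by right-continuity. Since $R$ is continuous,
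\begin{equation}
\label{eq:return}
\lim_{c\downarrow0}\frac{J(e_0)-J(e_{t,c})}{c}
=\frac{b\,R(t)}{\F(t)}=b\,m(t).
\end{equation}
Now $e_{s,c}$ is the front-loading policy for $B_1=C(e_0)+c$, and $e_{t,c}$ has
the same cost. Hence $J(e_{s,c})\le J(e_{t,c})$ by (c), and~\eqref{eq:return}
gives $m(s)\ge m(t)$. This holds for all $0<s\le t<\omega$, and it extends to
$s=0$ because $m$ is right-continuous.
\end{proof}

\subsection{Proof of Corollary~\ref{corollary:unique}}
\label{proof:unique}

\begin{proof}
Let $e$ be optimal, so that $J(e)=J(e^*)$. Since $x$ and $x^*$ are absolutely
continuous, $x=x^*$ a.e.\ on $[0,\omega)$ implies $e=e^*$ a.e.\ there.

If $t^*=\infty$, then $x\le x^*$, and the strict monotonicity of $\g$ forces
$x=x^*$ a.e.\ on $[0,\omega)$. If $t^*<\infty$, then $a>0$ and equality holds
throughout~\eqref{eq:chain}. When $\g$ is strictly convex, \eqref{eq:line} is
strict wherever $x(t)\ne x^*(t)$, so again $x=x^*$ a.e.\ on $[0,\omega)$. When
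$m$ is strictly decreasing, the nonnegative function $(e^*-e)(m-m(t^*))\F$ has
integral zero, and its last two factors are nonzero on
$[0,\omega)\setminus\{t^*\}$. Hence $e=e^*$ a.e.\ on $[0,\omega)$.
\end{proof}

\subsection{Additional Examples on Uniqueness and Idling}
\label{app:examples}

Neither example is used in the proofs above.

\medskip
\noindent{\bf A tie under DMRL.}
Let $\F(t)=\exp(-t)$, so that $m\equiv1$, and let $M=\sigma_e=1$ and $B=1/4$.
Take $\g(u)=2-u$ for $u\le1$ and $\g(u)=1/u$ for $u\ge1$. This loss is
continuously differentiable, convex and strictly decreasing. Any policy with
$x\le1$ has
\[
J(e)=2-\int x\F=2-C(e).
\]
The front-loading policy, for which $t^*=\log(4/3)$, and the policy
$e(t)=\frac12\exp(-t)$ both satisfy $x\le1$ and have cost $1/4$. Both are
therefore optimal.

\medskip
\noindent{\bf No idling under IMRL.}
Let $\F(t)=(1+t)^{-2}$, so that $\E[Y]=1$ and $m(t)=1+t$ is strictly
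increasing. Take $\g(u)=\exp(-u)$, $M=2$, $\sigma_e=1$ and $B=1/2$. The policy
$\hat e(t)=1/(1+t)$ has $\hat x(t)=\log(1+t)$ and $C(\hat e)=1/2=B_1$. For any
feasible $e$, the tangent to $\g$ at $\hat x(t)$ and Tonelli's theorem give
\[
J(e)-J(\hat e)\ \ge\ \int\frac{\hat x(t)-x(t)}{(1+t)^3}\,dt
\ =\ \frac12\int(\hat e-e)\,\F\ \ge\ 0.
\]
By strict convexity, the first inequality is strict unless $x=\hat x$. Thus
$\hat e$ is the unique optimal policy up to null sets. It never idles and never
trains at full capacity.

\end{document}
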